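# Using one fixed kernel as the internal state of all n-state POMDPs with a linear filter

Claude

*Autonomous unpublished manuscript*

## Abstract

A controller for a Partially Observable Markov Decision Process (POMDP) can update its memory by a rule fitted to the environment, as a trained Recurrent Neural Network (RNN) does. It can also use a kernel fixed in advance, as a sliding-block controller (SBC) does. Ouyang separated RNNs from SBCs on three POMDPs, each with a linear belief update. We determine how far such separations extend when the SBC is replaced by the best fixed kernel.

Fix the number of states $n$ and the alphabets, and let $H$ be the effective horizon. We show that a single kernel with $(\log H)^{O(n^3)}$ bits supports a policy with normalized loss at most $H^{-\alpha}$ in every $n$-state POMDP with a linear filter, for any fixed $\alpha>0$. No mixing or observability is assumed. For suitable fixed alphabets and large $n$, we prove a matching lower bound of $(\log H)^{\Omega(n^3)}$ bits. In comparison, a fitted memory needs $O(\log H)$ bits and an SBC needs $\Omega(H)$. A variant of the construction shows that the upper bound fails without linearity.

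## 1 Introduction

An agent under partial observability needs an internal state that summarizes its history. If the update of this state is fixed in advance, only the map from internal states to controls has to be adapted to the environment. This avoids training a recurrence, but the same memory must then serve every environment.

Ouyang [1] set out to compare RNNs with fixed transition kernels, and constructed three POMDPs in which a small RNN is optimal while a short sliding block is not. The lower bounds in [1] concern this one kernel. They leave open whether the loss comes from fixing the kernel or from choosing a poor one.

The goal of this work is to answer that question for POMDPs with a linear filter, a class containing all three examples. Let $H=1/(1-\gamma)$, where $\gamma$ is the discount factor. For fixed $n$, fixed $\alpha>0$ and $H\to\infty$, the memory needed for normalized loss $H^{-\alpha}$ is as follows.

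| Internal state | Bits |
|---|---|
| Fitted to the POMDP | $O(\log H)$ |
| **Best fixed kernel (Theorems 4.1 and 4.5)** | $(\log H)^{\Theta(n^3)}$ |
| Sliding block | between $\Omega(H)$ and $O(H\log H)$ |

The lower bounds require $n$ and the control alphabet to exceed absolute constants. On this class, the exponential advantage of a fitted memory over an SBC therefore shrinks to a polynomial advantage over the best fixed kernel, and the degree of the polynomial has order $n^3$.

## 2 Related works

**Finite memory for POMDPs:** Kara and Yüksel [2] prove that finite windows are near-optimal under filter stability. Kutay et al. [3] bound the loss of any controller with a given number of bits. Their controller may be fitted to the model, so their converse does not measure the cost of fixing the kernel.

**Fixed and linear recurrences:** Wang et al. [4] find experimentally that frozen recurrent networks are competitive with trained ones. Eberhard et al. [5] show that moving averages can be more efficient than windows. Zhao et al. [6] build linear memories for deterministic and nearly deterministic dynamics, using the parameters of the model. The closest precedent for our upper bound is spectral filtering [7], where polylogarithmically many fixed filters approximate every stable linear system with a symmetric transition matrix. Our setting involves input-dependent products of noncommuting stochastic matrices. We know of no earlier polylogarithmic bound for it.

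**Branching programs and probabilistic automata:** Brody and Verbin [8] and Steinberger [9] studied how accurately a bounded-width program can measure the bias of a coin. Their answer, an inverse power of the logarithm of its length, underlies both of our bounds. The upper bound uses the Fourier estimate of Chattopadhyay et al. [10] and barycentric spanners [11]. The lower bound uses amplification by read-once formulas [8, 12] and the index problem [13]. It also uses the classical technique of checking a computation with a randomized finite automaton [14, 15].

## 3 POMDPs and Fixed Kernels

We use the model of [1]. The sets $\mathcal X,\mathcal U,\mathcal Y$ of states, controls and observations are finite. The initial state is fixed and labelled $1$. The dynamics are $x_{k+1}\sim\mathcal P(\cdot|x_k,u_k)$ and $y_k\sim\Phi(\cdot|x_k)$. Rewards lie in $[0,1]$ and are not observed. For $\gamma=1-1/H$ with $H\ge2$, the normalized return is

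$$J(\pi)=(1-\gamma)\,\mathbb E\sum_{k\ge0}\gamma^k r(x_k,u_k).$$

The *loss* of $\pi$ is $J^*-J(\pi)$, where $J^*$ is the supremum over all history-dependent policies. A loss of $1/H$ is a loss of $1$ in the units of [1].

### 3.1 Linear Filters

Let the row vector $b_k$ be the law of $x_k$ given the history.

**Definition 3.1 (Linear filter).** *A POMDP has a linear filter if there are stochastic matrices $S_{u,y}$ such that $b_{k+1}=b_kS_{u_k,y_{k+1}}$ along every history of positive probability. For given alphabets, $\mathcal L_n$ denotes the class of such POMDPs with at most $n$ states.*

The following condition is sufficient. After every history and control, each possible next observation is either emitted by only one state, or equally likely from all states in the support of $b_k$. Indeed, take $S_{u,y}(x,\cdot)$ proportional to $\mathcal P(\cdot|x,u)\Phi(y|\cdot)$, and replace zero rows by a point mass at a state emitting $y$.

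This condition covers erasure channels, as in Sections 4.1 and 4.2 of [1], and states determined by the history, as in Section 4.3 of [1]. It also covers any hidden stochastic automaton that is driven by the controls and observations and affects only the rewards.

**Lemma 3.2 (Acting on an approximate belief).** *Let $T=\lceil H\ln(2/\varepsilon)\rceil$. If a controller has vectors $\hat b_k$ with $\|\hat b_k-b_k\|_1\le\varepsilon/(4H)$ for all $k<T$, then some stationary rule based on $\hat b_k$ has loss at most $\varepsilon$.*

*Proof.* The normalized optimal action value $Q^*(\cdot,u)$ is a supremum of linear forms with coefficients in $[0,1]$. It thus extends to a function on $\mathbb R^n$ that is $1$-Lipschitz for $\|\cdot\|_1$. Maximizing $Q^*(\hat b_k,u)$ gives a Bellman gap of at most $\varepsilon/(2H)$ at each time $k<T$. Summing the discounted gaps bounds the loss by $\varepsilon/2+\gamma^T\le\varepsilon$. □

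### 3.2 Fitted vs Fixed Kernels

A *kernel* is a finite set $\mathcal Z$ with an initial law and an update $z_{k+1}\sim\phi(\cdot|z_k,y_k,u_k)$. It has $\log_2|\mathcal Z|$ bits. A *readout* is any rule, possibly randomized, that chooses $u_k$ from $(k,y_k,z_k)$.

**Definition 3.3 (Universal kernel).** *For a given $H$, a kernel is $\varepsilon$-universal for a class of POMDPs if every member of the class admits a readout with loss at most $\varepsilon$.*

The readout may depend on the POMDP, but the kernel may not. Three observations give the baselines.

1. Stochastic matrices do not expand the $\ell_1$ norm of row vectors. Rounding a linear filter down to multiples of $\delta$ after each update thus causes error at most $kn\delta$ at time $k$. By Lemma 3.2, a fitted kernel needs $O(n\log(nH/\varepsilon))$ bits for fixed alphabets.
2. An SBC, which stores the last $m$ observations and controls, is $\varepsilon$-universal for all POMDPs once $m\ge H\ln(1/\varepsilon)$.
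3. An SBC with $m\le H$ has constant loss on a POMDP of constant size with a linear filter. Show a fair bit at time 1. Then show $0$ until a $1$ appears, which happens with probability $1/H$ per step. Pay $1$ forever if the agent plays control $0$ until that moment and then repeats the bit. The history determines the state, so success can be guaranteed. With constant probability the final $1$ appears between times $2H$ and $3H$, and then the SBC succeeds with probability at most $1/2$.

## 4 Theoretical results

We first construct a universal kernel for $\mathcal L_n$. We then show that its exponent has the optimal order, and finally that linearity is needed.

### 4.1 A universal kernel of polylogarithmic size

**Theorem 4.1.** *Let $n\ge2$ and $0<\varepsilon\le1/2$. There is a deterministic $\varepsilon$-universal kernel for $\mathcal L_n$ with at most*

$$C\,\big(\log(H/\varepsilon)\big)^{4|\mathcal U||\mathcal Y|n^3}$$

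*bits, where $C$ depends only on $n,|\mathcal U|,|\mathcal Y|$. Stationary deterministic readouts suffice.*

The kernel runs a small bank of fixed filters. Every other filter will be close to a linear combination of these.

Let $\Sigma=\mathcal U\times\mathcal Y$ and $D=|\Sigma|n(n-1)$. Constants in this subsection may depend on $n$ and $|\Sigma|$. Given stochastic $n\times n$ matrices $(S_\sigma)_{\sigma\in\Sigma}$ and a state $x$, their *response* is the function on words

$$F(\sigma_1\cdots\sigma_k)=(S_{\sigma_1}\cdots S_{\sigma_k})(1,x).$$

Each coordinate of a linear filter is a response, evaluated at the history.

A *branching program* of width $W$ and length $s$ reads $\xi_1,\dots,\xi_s\in\{\pm1\}$ in order. It updates a state in $\{1,\dots,W\}$ by maps that may depend on the position, and its last state determines an output in $\{0,1\}$. We use the following published result.

**Theorem 4.2 (Chattopadhyay, Hatami, Reingold and Tal [10]).** *For every $W$ there is $C_W\ge1$ with the following property. If $f(\xi)=\sum_I\hat f(I)\prod_{i\in I}\xi_i$ is computed by a branching program of width $W$ and length $s\ge2$, then for every $k\ge1$,*

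$$\sum_{|I|=k}|\hat f(I)|\le(C_W\log_2 s)^{Wk}.$$

**Lemma 4.3 (Responses lie near a small subspace).** *Let $d\ge2$ be an integer, and consider functions on words of length at most $2^d$, with the supremum norm. Some linear space $E$ of dimension $O(d^{(2n+11)D})$ is within distance $(n+1)2^{-d}$ of every response.*

*Proof.* **Parameters.** Describe the matrices by $q\in[0,1]^D$ as follows. From state $x$ on letter $\sigma$, try the targets $x'=1,\dots,n-1$ in order, accepting $x'$ with probability $q_{\sigma,x,x'}$. Move to $n$ if all trials fail. Every family of stochastic matrices arises in this way.

Round $q$ to the grid $G=2^{-2d}\{0,1,\dots,2^{2d}\}$. A run uses at most $n2^d$ trials, so by coupling the response changes by at most $n2^{-d}$. We may now assume $q\in G^D$.

**Boxes.** Put

$$W=2n+9,\qquad s=2^dn^2(2d+1),\qquad \Lambda=(C_W\log_2s)^W,\qquad \eta=\frac1{2\Lambda}.$$

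For $\bar q\in G$, let $m(\bar q)=\min(\bar q,1-\bar q)$. The *cell* centred at $\bar q$ consists of the grid points within $\eta\,m(\bar q)$ of it.

Cover $G\cap[0,1/2]$ by repeatedly taking the least uncovered point as a centre. Successive nonzero centres grow by a factor exceeding $1+\eta$, so $O(d/\eta)$ cells suffice. The other half of $G$ is symmetric. Hence $G^D$ is covered by $O((d\Lambda)^D)$ products of cells, which we call boxes.

**One program for a whole box.** Fix a box with centre $\bar q$. For each coordinate $a$, write $m_a=m(\bar q_a)$ and $q_a=\bar q_a+m_at_a$, with $|t_a|\le\eta$.

To simulate trial $a$, read $2d$ fair bits, most significant first, as a uniform number $\rho\in G\setminus\{1\}$. Then read one sign $\xi$ of mean $t_a$. Accept if $\rho<\bar q_a-m_a$, or if $\bar q_a-m_a\le\rho<\bar q_a+m_a$ and $\xi=1$. Both thresholds lie in $G$, so the acceptance probability is

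$$\bar q_a-m_a+2m_a\frac{1+t_a}2=q_a.$$

Fix a word $w$ and a final state. For each letter of $w$, perform all its $n(n-1)$ trials in order, with fresh inputs. Store the state of the chain and whether it has already moved on this letter, which takes $2n$ values. Trial $(\sigma,x,x')$ matters only when the chain is at $x$ and has not moved. In that case also store the status ($<$, $=$ or $>$) of the two comparisons, which takes nine further values.

After padding, this is a branching program $f$ of width $W$ and length $s$. It does not depend on $t$.

**Truncation.** The inputs are independent, so

$$F(w)=\sum_I\hat f(I)\prod_{i\in I}\mathbb E\xi_i,$$

and each $\mathbb E\xi_i$ is zero or some $t_a$. By Theorem 4.2, the terms with $|I|>d$ contribute at most $\sum_{k>d}(\Lambda\eta)^k=2^{-d}$.

The remaining terms form a polynomial of degree at most $d$ in $t$. Given the box and the final state, its at most $(d+1)^D$ coefficients are functions of $w$ alone. Let $E$ be the span of these functions over all boxes and final states. Since $\Lambda=O(d^{2n+9})$, its dimension is $O((d\Lambda)^Dd^D)=O(d^{(2n+11)D})$. □

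The functions spanning $E$ can be replaced by actual responses, which are easy to update.

**Lemma 4.4 (A universal bank of filters).** *For $T\ge2$ and $0<\delta\le1/2$, there are responses $F_1,\dots,F_M$, with $M=O((\log(T/\delta))^{(2n+11)D})$, such that every response $F$ has coefficients $\omega_i\in[-2,2]$ satisfying*

$$\Big|F(w)-\sum_{i=1}^M\omega_iF_i(w)\Big|\le\delta\qquad\text{for all }|w|\le T.$$

*Proof.* Apply Lemma 4.3 with $d=\lceil C'\log_2(T/\delta)\rceil$, and choose an approximant $\tilde F\in E$ for each response. The approximants form a bounded set. Let $M\le\dim E$ be the dimension of their span.

Choose $\tilde F_1,\dots,\tilde F_M$ whose absolute determinant, in a basis of this span, is at least half the supremum. By Cramer's rule, each $\tilde F$ equals $\sum_i\omega_i\tilde F_i$ with $|\omega_i|\le2$. Therefore

$$\Big\|F-\sum_i\omega_iF_i\Big\|_\infty\le(2M+1)(n+1)2^{-d}.$$

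Since $M$ is polynomial in $d$, this is at most $\delta$ when $C'$ is large enough. □

*Proof of Theorem 4.1.* Apply Lemma 4.4 with $T=\lceil H\ln(2/\varepsilon)\rceil$ and $\delta=\varepsilon/(8nH)$. The kernel runs the $M$ filters underlying $F_1,\dots,F_M$, rounding down to multiples of $\delta/(2MnT)$ after each update. It also stores the last control, or a start symbol. The update for the letter $(u_{k-1},y_k)$ can then be computed from $(y_k,z_k)$.

Up to time $T$, each $F_i$ is known within $\delta/(2M)$. For any POMDP in $\mathcal L_n$, a linear map therefore recovers each coordinate of $b_k$ within $2\delta$. The $\ell_1$ error is at most $\varepsilon/(4H)$, so Lemma 3.2 applies.

The kernel has $O(M\log(H/\varepsilon))$ bits. For integers $n\ge2$ we have $(2n+11)(n-1)\le4n^2-1$, which gives $(2n+11)D+1\le4|\Sigma|n^3$. □

### 4.2 A cubic exponent is required for every fixed kernel

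**Theorem 4.5.** *There are absolute constants $c,n_0>0$ and a control alphabet $\mathcal U$ such that the following holds with $\mathcal Y=\{0,1\}$. Let $n\ge n_0$, $\alpha>0$ and $H\ge H_0(n,\alpha)$. For every kernel with at most $(\log H)^{cn^3}$ bits, there is a POMDP in $\mathcal L_n$ on which a ReLU RNN exceeds the return of every readout by more than $H^{-\alpha}$. The hidden state of the RNN consists of $O(\log H)$ bits, and its cell is a feedforward network of size $(\log H)^{O(1)}$.*

The proof is constructive. A hidden machine with $O(N)$ states measures $N^2$ of its own transition probabilities, each to precision about $(\log H)^{-N}$. The result selects one of about $(\log H)^{N^3}$ past observations, which the agent must repeat. The agent could write the selected address into the kernel through its controls, so a verifier makes any such attempt unprofitable.

**Definition 4.6 (Description of the hidden machine).** *Let $N\ge2$ and $\theta\in[0,1/N]^{N\times N}$. The machine has states $\mathbf0,\mathbf1,\ast$, sources $\mathsf s_1,\dots,\mathsf s_N$, targets $\mathsf t_1,\dots,\mathsf t_N$, and waiting states $\mathsf w_1,\dots,\mathsf w_{2N+8}$. It starts at $\mathbf0$. Observations are independent fair bits. The instructions are as follows, and states not mentioned stay fixed.*

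- *Three instructions act as a cycle, a transposition and a merge of two states, chosen to generate all maps from the state set to itself.*
- *`toss` sends $\ast$ to a fair choice of $\mathbf0$ or $\mathbf1$. It sends $\mathsf s_{a_1}$ to $\mathsf t_{a_2}$ with probability $\theta_{(a_1,a_2)}$, and to $\mathbf0$ with the remaining probability.*
- *`read` sends $\ast$ to the current observation.*
- *`idle` and `show` do nothing. The latter is reserved for Section 4.3.*
- *`stop` halts the machine. The next control, read through a fixed surjection onto $\{0,1\}$, is the agent's guess of its state.*

Any deterministic map of the states can be written as a word of instructions. We specify such maps by arrows.

A *routine of level $h$* is an instruction word that fixes $\mathsf w_{h+1},\mathsf w_{h+2},\dots$ and takes $\{\mathbf0,\mathbf1\}$ to itself, with a random output that does not depend on the starting bit. We use three routines of level $0$.

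1. $\mathrm{Dyadic}(t)$, for a dyadic $t\in[0,1)$, first applies $\mathbf1\to\mathbf0$. It then takes the binary digits of $t$ from last to first. For each digit it applies $\mathbf0\to\ast$ if the digit is $1$, or $\mathbf1\to\ast$ if it is $0$, followed by `toss`. This changes the probability $p$ of $\mathbf1$ to $(p+\text{digit})/2$. The output is thus $\mathbf1$ with probability $t$.
2. $\mathrm{Coin}(a,t)$, for $a=(a_1,a_2)$, runs $\mathrm{Dyadic}(t)$, then $\mathbf0\to\mathsf s_{a_1}$, then `toss`. It sends $\mathsf t_{a_2}$ to $\mathbf1$ and the other targets to $\mathbf0$. The output is $\mathbf1$ with probability $\theta_a+(1-\theta_a)t$.
3. $\mathrm{Read}$ applies $\mathbf0,\mathbf1\to\ast$ and then `read`.

Negation swaps $\mathbf0$ and $\mathbf1$. The OR of any number of routines of level $h-1$ has level $h$: run them in turn, apply $\mathbf1\to\mathsf w_h$ after each, and finish with $\mathsf w_h\to\mathbf1$. AND is symmetric. The machine can therefore evaluate any AND/OR formula of depth at most $2N+8$ with independent leaves.

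An OR of $2^L$ ANDs, each of $L$ independent copies of a routine, changes its success probability $p$ to

$$g(p)=1-(1-p^L)^{2^L}.$$

**Lemma 4.7 (Amplification).** *For fixed $N$ and large $L$, there is $\tau\in(\frac12-\frac1L,\frac12)$ with the following property. The $(N+3)$-fold iterate of $g$ is at most $e^{-\Omega(L)}$ for $p\le\tau-L^{-N-1}/4$, and at least $1-e^{-\Omega(L)}$ for $p\ge\tau+L^{-N-1}/4$.*

*Proof.* As $L\to\infty$, we have $g(\frac12)\to1-e^{-1}>\frac12$ and $g(\frac12-\frac1L)\to1-\exp(-e^{-2})<\frac12$. So $g$ has a fixed point $\tau$ in the stated interval.

For $|p-\tau|\le1/L$, the quantity $(2p)^L$ lies between positive absolute constants. Hence

$$g'(p)=\frac Lp\,(2p)^L(1-p^L)^{2^L-1}\ge c_0L$$

for an absolute $c_0\in(0,1/4)$. Since $g$ is increasing, it preserves each side of $\tau$, and $|g(p)-\tau|\ge c_0\min(L|p-\tau|,1)$ for all $p$.

For large $L$, the distance from $\tau$ is therefore at least $c_0$ after $N+2$ iterations. The last iteration gives the claim, by $g(p)\le(2p)^L$ and $1-g(p)\le\exp(-(2p)^L)$. □

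We next make the agent execute a prescribed program. Fix one deterministic one-tape Turing machine that prints the programs of this subsection and the next, given their integer parameters as input. Each of its control states carries an instruction. This is `idle` when there is nothing to print, and `stop` only at the end. Let $\Gamma$ be the alphabet of its configurations, and let $\mathcal U$ be the disjoint union of $\Gamma$ and the instructions. The hidden machine ignores $\Gamma$.

A *record* is a word over $\Gamma$ followed by one instruction. Write the run of the Turing machine as records $\rho_1,\rho_2,\dots$, each holding a configuration and its instruction, padded to a common length $\ell$. Their concatenation is the *script*, and $T$ now denotes its length. Each cell of the next configuration depends on three adjacent cells. A fixed finite transducer therefore turns $\rho_i$ into $\rho_{i+1}$ in one pass.

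**Lemma 4.8 (Enforcing the script).** *Suppose $T\le H$. For an absolute constant $C_1$, the hidden machine extends to a POMDP with at most $C_1N$ states and unchanged observations that has the following property.*

*Given a kernel and a readout $\pi$, let $p$ be the probability of a correct guess when the first $T$ controls of $\pi$ are replaced by the script. If a policy $\pi^\circ$ plays the script and guesses correctly with probability $p^\circ\ge p$, then*

$$J(\pi^\circ)-J(\pi)\ge2^{-C_1\ell}\,T^{-2}(p^\circ-p).$$

*Proof.* The POMDP state consists of the machine state, the current observation, the status of the guess, and the state of a verifier. The verifier reads only the controls and uses independent randomness.

**Comparing words.** Number the controls $1,\dots,h$ and put $\lambda=1/(2h+1)$. To *sample* a word, scan it, stop at each letter with probability $1-\lambda$, and return that letter's number. Return $0$ if the scan does not stop. If two records first differ at position $k$, their expected samples differ by at least

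$$(1-\lambda)\lambda^{k-1}-h\lambda^k=h\lambda^k.\tag{1}$$

No record is a proper prefix of another. A record different from $\rho_i$ thus differs from it at some position $k\le\ell$.

**The verifier.** It selects an index $I$ with $\mathbb P(I=i)=T^{-1}(1-1/T)^{i-1}$. No counter is needed: if nothing has been selected yet, a coin tossed at the start of record $i-1$ decides whether $I=i$. The case $I=1$ is decided at time $0$.

It draws two samples $X_1,X_2$ of the transducer's output on record $I-1$ of the controls. If $I=1$, it draws them from the law of a sample of $\rho_1$, which is built into its transition probabilities. It then draws two samples $X_1',X_2'$ of record $I$. All four samples are independent. Once record $I$ is complete, it pays

$$\beta-(X_1-X_1')(X_2-X_2'),\qquad\beta=\lambda^{2\ell}/T,$$

at every later step. It pays nothing before then, and nothing at all if an earlier record ends in `stop`. Its number of states is an absolute constant.

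**The cost of deviating.** For a fixed control sequence, the verifier's expected normalized payment is

$$\sum_i\mathbb P(I=i)\,\gamma^{T_i}(\beta-\Delta_i^2).\tag{2}$$

The sum is over the completed records up to the first `stop`. Here $T_i$ is the number of controls through record $i$, and $\Delta_i$ is the difference of the two expected samples. On the script, every $\Delta_i$ is zero.

Suppose the controls leave the script, and let $i$ be the first record that is wrong or never completed. The earlier terms of (2) are unchanged. If record $i$ is never completed, there are no further terms. Otherwise, by (1), the remaining terms sum to at most

$$\gamma^{T_i}\big(\beta\,\mathbb P(I\ge i)-\lambda^{2\ell}\,\mathbb P(I=i)\big)=0.$$

On the script, the $i$-th term alone is at least $\kappa:=\beta/(11T)$, because $i\le T$ and $\gamma^T\ge1/4$. Every deviation thus costs at least $\kappa$.

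**The guess.** A correct guess pays $\kappa$ at every later step. Let $\pi'$ be $\pi$ with its first $T$ controls replaced by the script, and couple the two until they differ. If they differ, $\pi$ loses at least $\kappa$ in (2) and gains at most $\kappa$ from the guess. Hence $J(\pi)\le J(\pi')$. Moreover,

$$J(\pi^\circ)-J(\pi')=\kappa\gamma^{T+1}(p^\circ-p)\ge\kappa(p^\circ-p)/8.$$

All rewards lie in $[-h^2,h^2+2]$. Rescaling them to $[0,1]$ divides return differences by an absolute constant. □

The last ingredient is the standard bound for the index problem [13].

**Lemma 4.9 (Index bound).** *Let $o_1,\dots,o_K$ be independent fair bits, and let $Z$ be a random variable with at most $2^{K/8}$ values. For some $j$, every guess of $o_j$ from $Z$ errs with probability at least $1/4$.*

*Proof.* Otherwise independence and Fano's inequality give $I(o;Z)\ge\sum_jI(o_j;Z)\ge K(1-h_2(1/4))>K/8$, where $h_2$ is the binary entropy. This exceeds the entropy of $Z$. □

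*Proof of Theorem 4.5.* Let $N=\lfloor n/C_1\rfloor$, let $L$ be a large power of two, and put

$$R=L^N,\qquad t_v=\frac12-\frac2L+\frac v{LR}\quad(0\le v\le R).$$

**The models.** An *address* is an array $j\in\{1,\dots,R\}^{N\times N}$. There are $K=L^{N^3}$ addresses. Define model $j$ by

$$\theta_a+(1-\theta_a)\,t_{j_a-1/2}=\tau.$$

Then $0\le\theta_a\le4/L\le1/N$. For an integer $v$, the success probability of $\mathrm{Coin}(a,t_v)$ is

$$\tau+(1-\theta_a)\frac{v-j_a+1/2}{LR}.$$

This is at distance at least $L^{-N-1}/4$ from $\tau$, and exceeds $\tau$ exactly when $v\ge j_a$. Let $G_{a,v}$ be this coin amplified $N+3$ times. By Lemma 4.7, it outputs $\mathbb I[v\ge j_a]$ except with probability $e^{-\Omega(L)}$.

**The program.** The program is the same in all models. It evaluates

$$\bigvee_{\text{addresses }i}\Big(\mathrm{Read}\wedge\bigwedge_a\big(G_{a,i_a}\wedge\neg G_{a,i_a-1}\big)\Big)$$

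and then issues `stop`. With each outer bracket treated as one AND, the depth is $2N+8$. Let $o_i$ be the observation at the `read` instruction of term $i$. By a union bound, the final state in model $j$ equals $o_j$ except with probability

$$\nu\le2N^2Ke^{-\Omega(L)}=o(1).$$

Extend each model by Lemma 4.8. Each next observation has probability $1/2$ from every state, so the resulting POMDPs lie in $\mathcal L_n$.

**The separation.** When the script is played, the joint law of $(o_i)_i$ and $(y_T,z_T)$ does not depend on the model. Suppose the kernel has at most $K/8-1$ bits. Lemma 4.9 then gives a model $j$ in which every readout has $p\le3/4+\nu$. The policy $\pi^\circ$ that plays the script and guesses $o_j$ has $p^\circ\ge1-\nu$. Thus $p^\circ-p\ge1/8$ for large $L$.

The program is printed with $O(N)$ counters of $O(L)$ bits and one address. Words for the deterministic maps are found by a search depending only on $N$. Hence $\ell=O_N(L)$, and $T\le2^{O(\ell)}$ because no configuration repeats. For some $C_N$, we therefore have $\ell\le C_NL$ and $T\le2^{C_NL}$, and the gap in Lemma 4.8 is at least $2^{-C_NL}$.

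Take $L$ to be the largest power of two not exceeding $\min(\alpha,1)\log_2H/(2C_N)$. Then $T\le H$, the gap exceeds $H^{-\alpha}$, and $K=\Omega_{N,\alpha}((\log H)^{N^3})$. For large $H$, the choice $c=1/(16C_1^3)$ gives $(\log H)^{cn^3}\le K/8-1$.

**The RNN.** The policy $\pi^\circ$ stores the current record, its position in that record, the number of `read` instructions so far, and $o_j$. This takes $O(\log H)$ bits. Its update and output are Boolean circuits of size $(\log H)^{O(1)}$. A ReLU network computes them exactly, using $\neg x=1-x$ and $x\wedge x'=\max(x+x'-1,0)$. □

### 4.3 Linearity of the filter is required

We now activate `show`. If it is applied in state $\mathbf0$ or $\mathbf1$, the next observation is that bit. All other observations remain fair. Lemma 4.8 still holds, since its proof never uses the law of the observations.

**Theorem 4.10.** *For the alphabets of Theorem 4.5, there is an absolute constant $C_2$ with the following property. If $n$ is large and $H\ge H_0(n)$, every $H^{-C_2}$-universal kernel for all POMDPs with at most $n$ states has at least $H^{1-C_2/n^2}$ bits.*

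*Proof.* Let $N$ be the largest power of two not exceeding $n/C_1$. Let $R$ be the largest power of two with $R^{N^2+4}\le H$. There are $K=R^{N^2}$ addresses.

Put $t_v=\frac12-\frac v{2NR}$, and define model $j$ by $\theta_a+(1-\theta_a)t_{j_a}=\frac12$. Then $0\le\theta_a\le1/N$. The routine $\mathrm{Coin}(a,t_v)$ is fair if $v=j_a$, and has bias at least $1/(4NR)$ for every other $v\in\{1,\dots,R\}$.

The program has one block for each address $i$:

1. Apply $\mathsf w_1\to\mathbf0$, then $\mathrm{Dyadic}(1/K)$, then $\mathbf0\to\mathsf w_1$. The block is *active* if the machine is now at $\mathbf1$.
2. For each $a$, run a batch of $R^3$ repetitions of $\mathrm{Coin}(a,t_{i_a})$ followed by `show`.
3. Run $\mathrm{Read}$, and call its observation $o_i$. Apply $\mathbf0\to\mathsf w_2$ and $\mathbf1\to\mathsf w_3$.

At the end, apply $\mathsf w_1\to\ast$, $\mathsf w_2\to\mathbf0$ and $\mathsf w_3\to\mathbf1$, followed by `toss` and `stop`.

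At most one block is active, and each is active with probability at least $1/(eK)$. The final state is $o_i$ if block $i$ is active. If no block is active, it is an unobserved fair bit, which every policy guesses with probability $1/2$.

In model $j$, conditionally on block $j$ being active, all observations are independent fair bits. Suppose the kernel has at most $K/8-1$ bits. Lemma 4.9 gives a model $j$ in which every readout errs with conditional probability at least $1/4$ on this event.

Let $\pi^\circ$ guess $o_i$ for the first block with a batch mean at distance at least $1/(8NR)$ from $1/2$. If there is no such block, it guesses $o_j$. By Hoeffding's inequality, its error conditional on any active block is at most $2KN^2e^{-R/(32N^2)}=o(1/K)$. Thus $p^\circ-p\ge1/(12K)$ for large $H$.

The Turing machine needs $O(\log K)$ space, with an absolute constant for large $R$. It spends polylogarithmic time in $R$ on each of the $KN^2R^3$ repetitions. Hence $\ell=O(\log H)$ and $T\le KR^4\le H$. Lemma 4.8 gives a loss exceeding $H^{-C_2}$ for an absolute $C_2$. Finally, $K/8-1\ge H^{1-4/N^2}$ for large $H$, and $N\ge n/(2C_1)$. Enlarging $C_2$ completes the proof. □

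## 5 Conclusion

On POMDPs with a linear filter, the exponential memory gap between a fitted recurrence and an SBC is caused by the choice of the sliding block. At inverse-polynomial loss, $(\log H)^{O(n^3)}$ bits suffice for a fixed kernel, and for suitable alphabets the order of this exponent is optimal. For general POMDPs at loss $H^{-C_2}$, the sliding block is within a factor $H^{O(1/n^2)}\log H$ of the best fixed kernel.

The results have three limitations.

- They are asymptotic in $H$ for fixed $n$, and the constants are far from practical.
- They concern the size of the memory. We make no claim about the cost of finding the kernel or learning the readout.
- The verifier enforces its script only with an inverse-polynomial margin, so Theorems 4.5 and 4.10 do not apply at constant normalized loss.

The last point leaves open whether a polylogarithmic fixed kernel can serve all $n$-state POMDPs at any prescribed constant loss.
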